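# Detrending Moving Average and Detrended Fluctuation Analysis: Best Comparison Constants and Their Growth with the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The centered Detrending Moving Average (DMA) of even order $m$ and the Detrended Fluctuation Analysis (DFA) of order $m+1$ are regarded as comparable, because their frequency responses look alike at low orders. This paper determines how far the comparison extends. The setting is that of ensemble averages for discrete-time signals whose $(m+2)$th difference is stationary with finite variance. The best constants relating the two mean square fluctuations are found for every even order and every odd window $n>m+2$. The DMA value is never below $2/3$ of the DFA value, and $2/3$ is attained. In the other direction, for $n\ge12(m+2)$, the best constant is of order $(m+2)^{1/3}$. No change or nonnegative combination of DFA box lengths reduces the order of this mismatch. The multifractal versions are shown to be comparable for every $q>0$, given finite $q$th moments and with constants depending on $m$ and $q$, whereas an example separates them for all $q\le0$.

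## I. Introduction

Long-range correlations in physiological, climatic and financial records are usually measured after a local trend has been removed. The DFA [1] fits a polynomial in each box and retains all the residuals. The centered DMA [2,3] slides the box and retains only the central residual. Both have multifractal versions [4,5]. Since their outputs are routinely compared, it matters how much they can disagree on the same signal.

The two methods have been compared by simulation [5–7], their scaling laws have been derived for fractional Gaussian models [8,9], and they have been placed in a common framework [10]. Following Ref. [11], Carbone and Kiyono [12] observed that the single-frequency responses of DMA$_0$ and DMA$_2$ resemble those of DFA$_1$ and DFA$_3$. They concluded that DMA$_m$ and DFA$_{m+1}$ perform comparably for even $m$. Kiyono and Tsujimoto [13] obtained exact responses and proposed corrections of the time scale. To our knowledge, neither the best constants in such a comparison nor their dependence on $m$ has been determined.

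The aim of this work is to find these constants, and with them the limits of the conclusion of Ref. [12]. The main observation is that both responses are generated by one Gegenbauer function, and that their ratio has its extrema at the zeros of that function or at zero frequency.

Several tools are borrowed. The fact that the DMA response lies between 0 and 2 is the classical stability of least-squares smoothing, studied through Bessel and ultraspherical integrals by Wilf [14] and Greville [15]. It is rederived here along the way. Ladder relations [16] and the amplitude–phase method [17] are standard, and our bounds on zeros are modeled on those for Bessel functions [18]. Comparisons of Theorem 3(a) type are known in approximation theory for the plain average in continuous time and $L^q$ norms with $q\ge1$ [19].

Section II recalls the algorithms and states the results. Section III derives the results on mean square fluctuations, and Section IV concludes. The Appendixes contain an algebraic lemma and the multifractal proofs.

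## II. Detrending algorithms and main results

Let $m\ge0$ be even and put $p=m+2$. Let $n>p$ be odd and put $h=(n-1)/2$. Denote the integrated series by $y(j)$, $j\in\mathbb Z$.

Fit a polynomial of degree less than $p$ to $y$ on $[j-h,j+h]$ by least squares. Let $r_n(j)$ be the residual at the center, and let $\mathcal F_n(j)$ be the root mean square residual over the window. Fits of degrees $m$ and $m+1$ have the same central value [3], so $r_n$ is the DMA$_m$ residual. The mean square fluctuations of DMA$_m$ and DFA$_{m+1}$ are

$$\sigma^2(n)=\mathbb E\,r_n(0)^2,\qquad F^2(n)=\mathbb E\,\mathcal F_n(0)^2. \tag{1}$$

The quantity $F^2$ is defined in the same way for even box lengths.

A real signal is called *admissible* if its $p$th difference $\Delta^py$ is strictly stationary with finite variance. This includes sums of stationary series of finite variance, fractional Brownian motion and its cumulative sum, with added polynomial trends of degree up to $p$. The law of the residuals is then independent of the position of the box. Thus (1) gives the expectations of the usual statistics, including DFA with non-overlapping boxes.

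### A. Comparison at equal windows

**Theorem 1.** *Let $\kappa_-$ and $\kappa_+$ be the best constants such that every admissible signal satisfies*

$$\kappa_-F^2(n)\le\sigma^2(n)\le\kappa_+F^2(n). \tag{2}$$

*Let $\theta_1<\theta_2<\cdots$ be the zeros in $(0,\pi/2]$ of the Gegenbauer polynomial $C^{(p)}_{n-p}(\cos\theta)$.*

*(a) A random-phase sinusoid of frequency $\theta_1/\pi$ attains $\kappa_+$. The constant $\kappa_-$ is attained by $y(j)=j^p$ or by a sinusoid of frequency $\theta_l/\pi$ with $l$ even. The values are given in Eq. (15).*

*(b) One has $\kappa_-\ge2/3$, with equality exactly for $(m,n)=(0,5)$ and $(2,7)$.*

*(c) With $\Lambda=(p^{-2}-n^{-2})^{-1/6}$, one has $\Lambda/4\le\kappa_+\le4\Lambda$.*

As an illustration, numerical evaluation of Eq. (15) in the limit of large $n$ gives:

| Methods | $\kappa_-$ | $\kappa_+$ |
|---|---|---|
| DMA$_0$, DFA$_1$ | 0.772 | 1.555 |
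| DMA$_2$, DFA$_3$ | 0.760 | 1.764 |
| DMA$_4$, DFA$_5$ | 0.772 | 1.915 |

Hence, at large windows, the slopes of DMA$_0$ and DFA$_1$ between two scales a factor 100 apart differ by less than $0.08$, whatever the spectrum.

The mismatch $K=\kappa_+/\kappa_-$ has a stronger effect on detrended correlation coefficients [20]. Take independent signals $y_1,y_2$ attaining $\kappa_+,\kappa_-$, scaled so that $\sigma_1^2/\sigma_2^2=\sqrt K$. Then $F_1^2/F_2^2=1/\sqrt K$. The pair $y_1\pm y_2$ has DMA correlation coefficient

$$\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2}=\frac{\sqrt K-1}{\sqrt K+1},$$

and its DFA coefficient is exactly the opposite. At large windows these values are about $\pm0.17$ for $m=0$, and they tend to $\pm1$ as $m$ grows.

### B. Recalibration of the scale

One might attribute the growth of $K$ to a poor matching of window and box length. The next result excludes this.

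**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge12p$ be odd, and let $w_s\ge0$ be finitely many weights indexed by integers $s>p$. If $A>0$ and*

$$A\sum_sw_sF^2(s)\le\sigma^2(n)\le B\sum_sw_sF^2(s)$$

*for every admissible signal, then $B/A\ge c_0p^{1/3}$.*

By Theorem 1, the single box length $s=n$ achieves $B/A\le7p^{1/3}$. The exponent $1/3$ is therefore exact.

### C. Multifractal moments

Following Refs. [4,5], define

$$\mathcal D_n(j)^2=\frac1n\sum_{|l-j|\le h}r_n(l)^2,\qquad \sigma_q(n)=[\mathbb E\,\mathcal D_n(0)^q]^{1/q},\qquad F_q(n)=[\mathbb E\,\mathcal F_n(0)^q]^{1/q},$$

with geometric means at $q=0$.

**Theorem 3.** *(a) For $q>0$ there is $C=C(m,q)$ such that $C^{-1}F_q(n)\le\sigma_q(n)\le CF_q(n)$ for all odd $n>p$, whenever $\Delta^py$ is strictly stationary with finite $q$th absolute moment.*

*(b) For each even $m$ there is a signal with stationary ergodic increments, having all moments finite, with the following properties. For every real $q$, $F_q(n)\asymp n^{1/2}$ as $n\to\infty$. For every $q\le0$ and every odd $n>p$, $\sigma_q(n)=0$.*

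Thus the generalized Hurst exponents of the two methods are guaranteed to agree precisely for positive $q$.

## III. Analytical derivation of the comparison constants

### A. Frequency Response

For a frequency $f\in[0,1/2]$, put $\theta=\pi f$ and $x=n\sin\theta$. Detrend $e^{2i\theta j}$ on $|j|\le h$. Let $G(\theta)$ be the central residual, which is real, and let $Q(\theta)$ be the mean squared modulus of the residual. Clearly $Q>0$ on $(0,\pi/2]$.

Every residual is a finite linear combination of values of $\Delta^py$. If $\mu$ is the spectral measure of $\Delta^py$, with the squared mean included at zero, then

$$\sigma^2(n)=\int\frac{G^2\,d\mu}{(2\sin\theta)^{2p}},\qquad F^2(n)=\int\frac{Q\,d\mu}{(2\sin\theta)^{2p}}.$$

Sinusoids and $y=j^p$ realize all point masses. Hence $\kappa_\pm$ are the extreme values of $R=G^2/Q$, extended continuously to $\theta=0$.

Let $P_0,\dots,P_{n-1}$ be the orthonormal polynomials for the uniform probability on the window. They satisfy [21]

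$$2jP_k=a_{k+1}P_{k+1}+a_kP_{k-1},\qquad a_k=\frac{k\gamma_k}{\sqrt{4k^2-1}},\qquad\gamma_k=\sqrt{n^2-k^2}, \tag{3}$$

with $a_0=a_n=0$. Define $u_k$ by

$$\frac1n\sum_je^{2i\theta j}P_k(j)=i^k\sqrt{2k+1}\,\frac{u_k(\theta)}x,$$

so that $u_0=\sin n\theta$. Write $u=u_{p-1}$, $v=u_p$ and $\rho=P_p(0)^2$. As $\theta\to0$ the residual becomes proportional to $P_p$, so $R(0)=\rho$.

In this subsection and the next, the statements about $Q$, $u_k$, $M$ and $\varphi$ also hold for even $n$, with $j$ running over half-integers.

**Lemma 1.** *For $1\le k<n$,*

$$\gamma_ku_k=k\cot\theta\,u_{k-1}-u_{k-1}',\qquad \gamma_ku_{k-1}=k\cot\theta\,u_k+u_k', \tag{4}$$

$$u_k''+\big(n^2-k(k+1)\csc^2\theta\big)u_k=0. \tag{5}$$

*Moreover,*

$$n^2Q=u'^2+(n^2-p^2\csc^2\theta)u^2=v'^2+(n^2-p^2\csc^2\theta)v^2, \tag{6}$$

$$Q'=\frac{2p\gamma_p\,uv}{x^2},\qquad G'=\frac{c\,u}{\sin\theta},\qquad c=\frac{p\gamma_p\sqrt\rho}{n\sqrt{2p+1}}. \tag{7}$$

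*Proof.* Differentiating the definition of $u_k$ and using (3) gives

$$(2k+1)(u_k'-\cot\theta\,u_k)=k\gamma_ku_{k-1}-(k+1)\gamma_{k+1}u_{k+1}.$$

At $k=0$ this is the first relation of (4) with index 1. Suppose that the first relation holds at $k$ and that (5) holds at $k-1$. Applying $k\cot\theta+\partial_\theta$ gives the second relation. Applying $k\cot\theta-\partial_\theta$ to that gives (5) at $k$. Substituting the second relation into the display gives the first at $k+1$.

Let $Q_k$ be the response of a fit of degree less than $k$. The identity $n^2Q_k=u_{k-1}'^2+(n^2-k^2\csc^2\theta)u_{k-1}^2$ is immediate for $k=1$. By (4), its right side equals

$$\gamma_k^2(u_{k-1}^2+u_k^2)-2k\gamma_k\cot\theta\,u_{k-1}u_k=u_k'^2+(n^2-k^2\csc^2\theta)u_k^2.$$

Subtracting $(2k+1)u_k^2\csc^2\theta$ advances $k$ by one. This proves (6), and differentiation gives $Q'$.

Finally, differentiate $G=1-\sum_{k<p}i^k\sqrt{2k+1}\,P_k(0)u_k/x$. By (3) at $j=0$ the sum telescopes, leaving $a_p|P_p(0)|\sqrt{2p-1}\,u/x$. ∎

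Put $\omega_r=4^{-r}\binom{2r}r$ and $g_k=\gamma_{k+1}^2/\gamma_k^2$. From (3),

$$\rho=(2p+1)\,\omega_{p/2}^2\prod_{k<p,\ k\text{ odd}}g_k^{-1},\qquad c^2=p^2\omega_{p/2}^2\prod_{0\le k<p,\ k\text{ even}}g_k. \tag{8}$$

The $g_k$ are less than 1 and decrease with $k$. The factor $(2p+1)\omega_{p/2}^2$ increases from $5/4$ to $4/\pi$. Using $g_k^2\le g_{k-1}g_k$ and telescoping, we obtain

$$\frac{5n}{4\gamma_p}\le\rho\le\frac{4n^2}{\pi\gamma_p^2},\qquad c^2\le p^2\omega_{p/2}^2\,\frac{\gamma_{p-1}}n. \tag{9}$$

### B. Amplitude and Phase

For a given $1\le k<n$, set

$$L=k(k+1),\qquad\nu=k+\tfrac12,\qquad N_l=L-l(l-1),$$

$$z=1-\frac L{x^2},\qquad\zeta=1-\frac{\nu^2}{x^2}\le z,\qquad\varepsilon=\Big(\frac1L-\frac1{n^2}\Big)^{1/2}.$$

Unless stated otherwise, $k=p-1$. Define $M>0$ and $\varphi$ by

$$M^2=\sum_{r=0}^kb_r\csc^{2r}\theta,\qquad b_r=\omega_r\prod_{l=1}^r\frac{N_l}{\gamma_l^2},\qquad\varphi(\theta)=\int_0^\theta\frac{n}{M^2}. \tag{10}$$

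For $k=p-1$ and odd $n$, also define

$$T=\frac{cn}{\gamma_1^2}\sum_{r=0}^{p/2-1}\Big(\prod_{l=1}^r\frac{N_{2l}}{\gamma_{2l+1}^2}\Big)\csc^{2r+1}\theta. \tag{11}$$

Both $M$ and $T$ decrease on $(0,\pi/2]$. Both are convex, because sums and positive powers of log-convex functions are log-convex.

**Lemma 2.** *For every $1\le k<n$,*

$$M''+n^2zM=n^2M^{-3},\qquad u_k=M\sin\varphi,\qquad\varphi(\pi/2)=(n-k)\pi/2. \tag{12}$$

*For $k=p-1$ and odd $n$,*

$$T''+n^2zT=cn\csc\theta,\qquad G=1-\frac{Tu'-T'u}n,\qquad0<T<M. \tag{13}$$

The proof is in Appendix A. To locate the zeros, define for $\nu\le x\le n$

$$S_n(x)=\int_\nu^x\sqrt{\frac{1-\nu^2/\xi^2}{1-\xi^2/n^2}}\,d\xi=n\arctan\tau-\nu\arctan\frac{n\tau}\nu,\qquad\tau=\sqrt{\frac{x^2-\nu^2}{n^2-x^2}}.$$

Set $S_n(x)=0$ for $x<\nu$, and write $z_+=\max(z,0)$.

**Lemma 3.** *For every $1\le k<n$, the following hold on $(0,\pi/2]$.*

*(i) $M^{-2}\ge\sqrt{z_+}$.*

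*(ii) $(z_+^{3/2})'\le3\varepsilon\varphi'$.*

*(iii) If $\varphi\ge l\pi$ with $l\ge1$, then $S_n(x)\ge(l-\frac14)\pi$ and*

$$(x-\nu)\sqrt\zeta\ge(2l-\tfrac12)\sqrt{1-\nu^2/n^2}.$$

*In particular, $x-\nu\ge2l-\frac12$.*

*(iv) If $\varphi\ge2\pi$, then $M^4z\ge18/19$.*

*Proof.* By (12), $M^{-4}=z+M''/(n^2M)$, and convexity gives (i). Where $z>0$ we have $z'=2nL\cos\theta/x^3\le2n\varepsilon$, so (ii) follows from (i).

For (iii), note that $S_n(n)=(n-\nu)\pi/2$. By (i) and $z\ge\zeta$,

$$\varphi(\theta)\le\varphi(\pi/2)-[S_n(n)-S_n(x)]=\frac\pi4+S_n(x).$$

For fixed $x$, the integrand of $\sqrt{1-\nu^2/n^2}\,S_n(x)$ decreases in the real parameter $n\ge x$. This product is therefore at most its value $\sqrt\zeta\,(x-\nu)\pi/2$ at $n=x$. This proves (iii).

For (iv), write $p=k+1$. By (iii),

$$d:=x^2-p^2\ge\tfrac{12}7\,p(x-\nu)\ge6p,\qquad\cos^2\theta\le\tfrac4{49}(x-\nu)^2z.$$

Let $\langle\cdot\rangle$ denote the average over $r$ with weights $\pi_r=b_r\csc^{2r}\theta/M^2$. Since $N_r/\gamma_r^2\le p^2/n^2$, we have $r\pi_r\le(p^2/x^2)(r-\frac12)\pi_{r-1}$. Summing this inequality, first as it stands and then multiplied by $r-1$, gives

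$$\langle r\rangle\le\frac{p^2}{2d},\qquad\langle r(r-1)\rangle\le\frac{3p^4}{4d^2},\qquad\text{hence}\quad2\langle r^2\rangle\le\frac{3p^2x^2}{2d^2}.$$

Consequently,

$$\frac{M''}{n^2M}\le\frac{(M^2)''}{2n^2M^2}=\frac{2\langle r^2\rangle\cos^2\theta+\langle r\rangle}{x^2}\le\frac z{24}+\frac z{72}=\frac z{18},$$

where $x^2z\ge d$ was used in the second term. ∎

### C. Extremal Frequencies

By Lemma 2, the zeros $\theta_l$ of $u$ are given by $\varphi(\theta_l)=l\pi$. For odd $n$ the last one is $\pi/2$. At these zeros $u'=(-1)^ln/M$, so

$$Q(\theta_l)=M^{-2},\qquad G(\theta_l)=1-(-1)^l\,T/M. \tag{14}$$

Since $G$ is monotone between zeros, $0<G<2$ on $(0,\pi/2]$.

By (4) and (7), $Q$ has its local maxima at the zeros of $u$ and its local minima at the zeros of $v$. At the latter, (6) gives $Q=M^{-2}$ with $k=p$. Thus the successive maxima increase, and so do the successive minima.

We now prove that

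$$\kappa_+=(M+T)^2(\theta_1),\qquad\kappa_-=\min\big\{\rho,\ (M-T)^2(\theta_2),\ (M-T)^2(\theta_4),\dots\big\}. \tag{15}$$

If $n=p+1$, the residual space is one-dimensional and $R\equiv\rho$. Assume therefore that $n\ge p+3$. Put

$$\psi=\sqrt{2p+1}\,v/x,\qquad E=\sqrt\rho\,Q-G\psi.$$

Equation (7) gives $\sqrt\rho\,Q'=2\psi G'$, whence

$$R'=\frac{2GG'E}{\sqrt\rho\,Q^2},\qquad E'=\psi^2\,(G/\psi)'.$$

We claim that $E>0$. Let $\vartheta_1<\vartheta_2$ be the first two positive zeros of $v$.

On $(0,\vartheta_1)$, the quotient $G/\psi$ is a positive combination of the $u_k/v$ with even $k\ge p$. Each $u_k$ is positive near zero (Appendix A), and

$$(u_k'v-u_kv')'=[k(k+1)-p(p+1)]\csc^2\theta\;u_kv.$$

Hence $u_k/v$ stays positive and increases for $k>p$. Thus $E$ increases strictly from $E(0)=0$.

On $[\vartheta_1,\vartheta_2]$ we have $\psi\le0$, so again $E>0$.

It remains to consider $\vartheta_2\le\theta\le\pi/2$, which requires $n\ge p+5$. Put $\nu_0=p+\frac12$ and $x_0=n\sin\vartheta_2$. The monotonicity of the minima and Lemma 3(i), with $k=p$, give $Q\ge\sqrt{1-\nu_0^2/x_0^2}$. Equation (6) gives

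$$Q\ge\frac{x^2-p^2}{2p+1}\,\psi^2\ge(x_0-\nu_0)\psi^2.$$

Multiplying these bounds and using Lemma 3(iii) and (9),

$$\rho Q^2\ge\frac54\cdot\frac72\sqrt{\frac{n^2-\nu_0^2}{n^2-p^2}}\;\psi^2\ge\frac{35}8\sqrt{\frac9{10}}\;\psi^2\ge4\psi^2.$$

Since $G<2$ and $Q>0$, the claim follows.

Thus $R'$ has the sign of $u$. Equation (14) and the decrease of $M+T$ now give (15) and Theorem 1(a).

### D. Universal Lower Constant

Since $\rho\ge5/4$, Theorem 1(b) requires $M-T\ge\sqrt{2/3}=0.81649\ldots$ at the even-numbered zeros. These exist only for $n\ge p+3$, and $\varphi\ge2\pi$ at each of them.

*Case 1: $p=2$.* Here $M^2=1+T^2$ and $T^{-2}=(n^2-1)\sin^2\theta$. The inequality is equivalent to $T^{-2}\ge24$. Equality holds for $n=5$, where $\theta_2=\pi/2$. For $n\ge7$, the bound $\varphi'\le n$ gives $\theta_2\ge2\pi/n$, so $T^{-2}\ge48\sin^2(2\pi/7)>29$.

*Case 2: $p\in\{4,6,8\}$ and $n=p+3$.* The only even-numbered zero is $\pi/2$. For $p=4$, Eqs. (10) and (11) give $M=21/\sqrt{384}$ and $T=5/\sqrt{384}$, so $(M-T)^2=2/3$. For $p=6$ they give $M>1.121$ and $T<0.285$. For $p=8$ they give $M>1.166$ and $T<0.307$.

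For the remaining cases put $\eta=\sqrt L/x<1$ and $C_p=p\,\omega_{p/2}/\sqrt L$. The constant $C_p^2=\omega_{p/2}\,\omega_{p/2-1}$ decreases with $p$. Convexity of $T$, (13) and (9) give

$$T\le\frac c{xz}\le\frac{C_p\,\eta}{1-\eta^2}. \tag{16}$$

Since $L\ge12$, the first four terms of (10) give

$$M^2\ge1+\frac{\eta^2}2+\frac{5\eta^4}{16}+\frac{25\eta^6}{192}\ge\Big(1+\frac{\eta^2}4+\frac{\eta^4}8\Big)^2.$$

Therefore, for any $C\ge C_p$,

$$M-T\ge1-J_C(\eta),\qquad J_C(\eta)=\frac{C\eta}{1-\eta^2}-\frac{\eta^2}4-\frac{\eta^4}8.$$

The derivative $J_C'=(1+\eta^2)[C(1-\eta^2)^{-2}-\eta/2]$ is positive for $C\ge0.15$, because $\eta(1-\eta^2)^2<0.3$.

*Case 3: either $p\in\{4,6,8\}$ and $n\ge p+5$, or $p\ge10$ and $\eta\le0.67$.* For $p=4,6,8$, the values of $S_{p+5}(p+4.3)$ are below $5.37$, $5.25$ and $5.18$, respectively. All are less than $7\pi/4$. Since $S_n$ decreases in $n$, Lemma 3(iii) gives $x>p+4.3$. We obtain:

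| $p$ | $C$ | upper bound on $\eta$ | upper bound on $J_C(\eta)$ |
|---|---|---|---|
| 4 | 0.434 | 0.42 | 0.174 |
| 6 | 0.343 | 0.54 | 0.178 |
| 8 | 0.293 | 0.61 | 0.175 |
| $\ge10$ | 0.260 | 0.67 | 0.179 |

In every row $M-T>0.82$.

*Case 4: $p\ge10$ and $\eta\ge0.67$.* We have

$$p^2\omega_{p/2}^2\le\frac{4p^2}{\pi(2p+1)}\le0.64\,\nu,\qquad\gamma_{p-1}^2\le\tfrac87(n^2-\nu^2).$$

Equation (9) and Lemma 3(iii) then yield $c^2\le0.1955\,\nu(x-\nu)\sqrt\zeta$. By (16) and $\nu\le1.002\sqrt L$,

$$T^2\sqrt z\le\frac{c^2}{x^2\zeta^{3/2}}\le\frac{0.1955\,\nu}{x+\nu}\le\frac{0.196\,\eta}{1+\eta}.$$

Together with Lemma 3(iv), this gives

$$M-T\ge(1-\eta^2)^{-1/4}\Big(0.986-\sqrt{0.196\,\eta/(1+\eta)}\Big).$$

On $[0.67,1)$ the logarithmic derivatives of the two factors exceed $0.6$ and $-0.2$, respectively. The product therefore increases, and at $\eta=0.67$ it exceeds $0.818$. This completes the proof of Theorem 1(b).

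### E. Growth with the Detrending Order

*Proof of Theorem 1(c).* If $n=p+1$, then $P_p$ is proportional to the alternating binomial coefficients, so $\kappa_+=\rho=(p+1)\omega_{p/2}^2/\omega_p$. The bounds $1/(2\sqrt r)\le\omega_r\le1/\sqrt{\pi r}$ give $0.88\sqrt p\le\kappa_+\le1.91\sqrt p$. Since $0.89\sqrt p\le\Lambda\le\sqrt p$, the claim holds.

Let $n\ge p+3$. By Lemma 3(ii), $z(\theta_2)^{3/2}\le6\pi\varepsilon$. Also $\varepsilon^2\Lambda^6=\frac{p^2}L\cdot\frac{n^2-L}{n^2-p^2}\le\frac73$. Lemma 3(iv) gives

$$\kappa_+\ge M^2(\theta_2)\ge\sqrt{18/19}\;(6\pi\varepsilon)^{-1/3}\ge\Lambda/4.$$

For the upper bound, $\kappa_+\le4M^2\le4\zeta^{-1/2}$, evaluated at $\theta_1$. If $\zeta\ge0.64$, then $\zeta^{-1/2}\le1.25<2^{1/3}\le\Lambda$. Otherwise $\nu/x>0.6$, so $x-\nu\le\nu\zeta/0.96$. Lemma 3(iii) with $l=1$ then gives

$$\zeta^{3/2}\ge1.44\sqrt{\nu^{-2}-n^{-2}}\ge\Lambda^{-3}.$$

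In both cases $\kappa_+\le4\Lambda$. ∎

*Proof of Theorem 2.* Since $B/A\ge1$, we may assume that $p$ is large. Here $C$ denotes absolute constants, and $Q^{(s)}$, $z^{(s)}$ refer to box length $s$.

We first show that, for $s\ge2p$ and every $\theta\in(0,\pi/2]$,

$$Q^{(s)}(\theta)^3\le2\Big[z^{(s)}_+(\theta)^{3/2}+6\pi/\sqrt L\Big]. \tag{17}$$

Work with box length $s$. If some zero $\theta_l$ with $l\ge2$ lies in $[\theta,\pi/2]$, take the first. The phase increases by at most $2\pi$ from $\theta$ to $\theta_l$, and $Q(\theta)\le Q(\theta_l)\le\sqrt{19z(\theta_l)/18}$. Lemma 3(ii) gives (17). If there is no such zero, the phase increases by at most $2\pi$ from $\theta$ to $\pi/2$. Then $Q^3\le1\le2z(\pi/2)^{3/2}$, and Lemma 3(ii) again gives (17).

Now let $\theta_1$ be the first zero for the window $n$. Lemma 3(ii) gives $z^{(n)}(\theta_1)\le Cp^{-2/3}\le1/2$. As $n\ge12p$, it follows that $\theta_1<1/8$. Put

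$$H_s=\prod_{k=1}^p\frac{s^2-k^2}{n^2-k^2}.$$

We claim that, for every $s>p$,

$$Q^{(s)}(\theta_1)\le Cp^{-1/3}\big[(1-p/s)+H_s\big]. \tag{18}$$

- For $s<2p$, approximation by the Taylor polynomial gives $Q^{(s)}(\theta_1)\le[(s\theta_1)^p/p!]^2\le(e/4)^{2p}$, while $1-p/s\ge1/(p+1)$.
- For $2p\le s\le n$, use (17) and $z^{(s)}\le z^{(n)}$.
- For $s>n$, put $\delta=\ln(s/n)$. Then $z^{(s)}\le z^{(n)}+2\delta$ and $\sqrt{2p\delta}\le e^{2p\delta}\le H_s$, so (17) applies again.

Finally, test the assumed inequalities on three signals. If $y$ itself is unit white noise, then $F^2(s)=1-p/s$ and $\sigma^2(n)\le1$. Hence $A\sum w_s(1-p/s)\le1$.

If $y(j)=j^p$, then $F^2(s)/F^2(n)=H_s$ by (3), and $\sigma^2(n)=\rho F^2(n)$. Hence $A\sum w_sH_s\le\rho<2$, by (9).

For the sinusoid at $\theta_1$, Eqs. (14) and (18) now give

$$1\le G(\theta_1)^2\le B\sum_sw_sQ^{(s)}(\theta_1)\le3Cp^{-1/3}B/A.\qquad∎$$

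## IV. Conclusion

For ensemble averages of signals with stationary $(m+2)$th differences and the required finite moments, the following has been established for centered DMA$_m$ and DFA$_{m+1}$:

- The best comparison constants at equal windows are given by Eq. (15).
- The inequality $\sigma^2(n)\ge\frac23F^2(n)$ holds at every even order and odd window $n>m+2$, and its constant cannot be raised.
- For $n\ge12(m+2)$, the worst-case mismatch is of exact order $(m+2)^{1/3}$, even after DFA box lengths are changed or combined with nonnegative weights.
- At fixed order, the multifractal fluctuation functions are always comparable for $q>0$, and need not be for $q\le0$.

The comparability proposed in Ref. [12] therefore holds for arbitrary spectra, with small constants at the orders used in practice, but it is uniform in the order in one direction only. Sampling errors of a single finite record and the best constants for $q\ne2$ are not addressed here.

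## Appendix A: Proof of Lemma 2

Put $t=\csc^2\theta$ and $w=n^2z=n^2-Lt$. Define $\mathcal LY=Y'''+4wY'+2w'Y$. From

$$(\csc^a\theta)''=a(a+1)\csc^{a+2}\theta-a^2\csc^a\theta \tag{A1}$$

we obtain

$$\mathcal L\sum_r\beta_rt^r=t'\sum_{r\ge1}\big[4r\gamma_r^2\beta_r-2(2r-1)N_r\beta_{r-1}\big]t^{r-1}. \tag{A2}$$

Since $N_{k+1}=0$, the function $Y=M^2$ satisfies $\mathcal LY=0$. Hence $2YY''-Y'^2+4wY^2$ is constant. This expression is a polynomial in $t$ with constant term $4n^2$, so it equals $4n^2$. This is the differential equation in (12), and it implies that $M\sin\varphi$ solves (5).

The solutions of (5) that are bounded at zero form a one-dimensional space. Put $\lambda=(2k-1)!!/(\gamma_1\cdots\gamma_k)$, so that $b_k=\lambda^2$. As $\theta\to0$, both $u_k$ and $M\sin\varphi$ are asymptotic to

$$\frac{n\,\theta^{k+1}}{(2k+1)\lambda}. \tag{A3}$$

For $u_k$ this follows inductively from the second relation in (4). Thus $u_k=M\sin\varphi$.

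The function $\sin^{k+1}\theta\,C^{(k+1)}_{n-k-1}(\cos\theta)$ also solves (5) [22, Eq. (4.7.11)], so it is proportional to $u_k$. It has $n-k-1$ zeros in $(0,\pi)$ and vanishes at $\pi$. Therefore $\varphi(\pi)=(n-k)\pi$, and symmetry completes (12).

Now take $k=p-1$. The differential equation for $T$ follows from (A1). By (8) and $N_l=(p+l-1)(p-l)$, the leading coefficient of $T$ is

$$\frac{(p-1)!!}{(p-2)!!}\cdot\frac{N_2N_4\cdots N_{p-2}}{\gamma_1\cdots\gamma_{p-1}}=\lambda.$$

The function $(Tu'-T'u)/n$ has derivative $-cu/\sin\theta=-G'$. By (A3) it tends to 1 at zero, so it equals $1-G$.

Finally, with $V=cn\csc\theta$, direct differentiation gives $\mathcal L(T^2)=6T'V+2TV'$. This is $t'$ times a polynomial in $t$ with nonnegative coefficients. Writing $T^2=\sum\beta_rt^r$, we see from (A2) that $\beta_r/b_r$ is nondecreasing. It equals 0 at $r=0$ and 1 at $r=p-1$. Hence $T<M$. ∎

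## Appendix B: Positive moments

We prove Theorem 3(a). The positive constants $C,c_1,\delta$ below depend only on $m$.

*Upper bound.* Suppose that $h\ge p$. The window centered at 0 overlaps each window centered at $\pm h$ in $h+1$ points. For polynomials of degree less than $p$, the $\ell^2$ norm on $[-2h,2h]$ is at most $C$ times the norm on either overlap. Comparing the three fits, the central fit $P$ therefore satisfies

$$\|y-P\|_{\ell^2[-2h,2h]}\le C\sqrt n\,[\mathcal F_n(-h)+\mathcal F_n(0)+\mathcal F_n(h)].$$

The DMA filter annihilates $P$, and its $\ell^2$ operator norm is at most 2. Thus

$$\mathcal D_n(0)\le C[\mathcal F_n(-h)+\mathcal F_n(0)+\mathcal F_n(h)]. \tag{B1}$$

For the finitely many $h<p$, use $|r_n(j)|\le\sqrt n\,\mathcal F_n(j)$ instead.

*Lower bound.* Applying the $p$th difference with step $d<n/p$ to the residual of $e^{2i\theta j}$ gives $Q\ge(1-pd/n)\sin^{2p}(d\theta)$. Choose

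$$d=\max\{1,\min(\lfloor n/(2p)\rfloor,\lfloor\pi/(2\theta)\rfloor)\}.$$

Theorem 1(b) and the evenness of $G$ then yield

$$G(\theta)\ge c_1\min(1,n|\theta|)^p\qquad(|\theta|\le\pi/2).$$

Let $(e_j)_{|j|\le h}$ be an $\ell^2$ unit vector orthogonal to all polynomials of degree less than $p$, and put $U(\theta)=\sum e_je^{2ij\theta}$. Both $U$ and $G$ vanish to order at least $p$ at zero, and $|U|\le\sqrt n$, $|G|\le2$. By Taylor's formula and Bernstein's inequality, the trigonometric polynomials $\tilde U=U/x^p$ and $\tilde G=G/x^p$ are bounded by $C\sqrt n$ and $C$, respectively.

Bernstein's inequality now gives $|\tilde U|\le C\sqrt n$ and $|G'|,|\tilde G'|\le Cn$ for $|\operatorname{Im}\theta|\le1/n$. For small $\delta$, in the region $|\operatorname{Im}\theta|\le\delta/n$, $|\operatorname{Re}\theta|\le\pi/2$, it follows that

$$|G|\ge c_1/2\ \text{ if }n|\operatorname{Re}\theta|\ge1,\qquad|\tilde G|\ge c_1/2\ \text{ if }n|\operatorname{Re}\theta|\le1.$$

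Hence the $\pi$-periodic function $U/G=\sum\beta_je^{2ij\theta}$ is analytic in this strip. Its squared modulus has integral at most $C$ over one period of each boundary line. Indeed, Parseval's identity for $U$ handles the first range, and the second range has length $2/n$. Therefore $\sum|\beta_j|^2e^{4\delta|j|/n}\le C$.

Almost surely, $\sum e_jy(j)=\sum\beta_jr_n(j)$. To see this, write both sides as filters of $\Delta^py$. Their symbols agree, and the series converge absolutely because the moment assumption makes $\Delta^py$ grow subexponentially. Apply the Cauchy–Schwarz inequality on each block of length $n$ and take the supremum over $(e_j)$:

$$\mathcal F_n(0)\le C\sum_{l\in\mathbb Z}e^{-2\delta|l|}\,\mathcal D_n(ln). \tag{B2}$$

Take $q$th moments in (B1) and (B2). Stationarity, together with Minkowski's inequality for $q\ge1$ or subadditivity for $q<1$, completes the proof. ∎

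## Appendix C: Nonpositive moments

We prove Theorem 3(b).

*Construction.* For odd $s>p$, consider the $2s-2$ increments of $y$ on $2s-1$ consecutive points. Project a standard Gaussian vector of such increments orthogonally onto the subspace where $r_s$ vanishes at the $s$ central points. Call the result a *stretch* of type $s$.

By (7) and Appendix A, the response $G$ of window $s$ has exact degree $s-1$ in $\theta$. Thus $r_s=0$ is a recurrence of order $s-1$ with nonzero extreme coefficients. Any $s-1$ consecutive values of $y$ extend to a solution, so any $s-2$ consecutive increments of a stretch have a nondegenerate law.

A *block* of type $s$ is a stretch with $2s-2$ independent standard Gaussian increments added on each side. These added increments are called *free*. Concatenate independent blocks, with type probabilities $\pi_s>0$ chosen below, and take the stationary version. The mean block length will be finite, so this version exists and is ergodic.

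With positive probability a stretch of type $n$ is centered at the origin, and then $\mathcal D_n(0)=0$. Hence $\sigma_q(n)=0$ for $q\le0$.

Condition on the types and positions of the blocks. The increments are then Gaussian with covariance at most the identity, which gives $F_q(n)\le C_q\sqrt n$ for every $q$. Since $F_q$ increases with $q$, it remains to prove

$$\mathbb E\,\mathcal F_n(0)^{-a}\le C_an^{-a/2} \tag{C1}$$

for each positive integer $a$ and all $n\ge n_0(a)$. The constants below may depend on $a$ and $m$.

*Windows in which at least half the increments are free.* Split the window into $a+1$ disjoint intervals, each containing at least $n/(4a+4)$ free increments. On the $l$th interval, let $X_l$ be the inner product of $y$ with the orthogonal polynomial of degree $p$, normalized in $\ell^2$. Bessel's inequality gives $n\mathcal F_n(0)^2\ge\sum X_l^2$.

Summation by parts expresses $X_l$ as a weighted sum of increments. The weights form a polynomial of degree $p+1$ whose leading coefficient has modulus at least $c_1n^{-p-1/2}$, by (3). At least half of the free sites lie at distance at least $c_2n$ from all its roots, and their weights have modulus at least $c_3\sqrt n$.

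Given the other increments, the $X_l$ are therefore independent Gaussians with variances at least $c_4n^2$. The vector $(X_l/n)$ has bounded density in $\mathbb R^{a+1}$. This proves the conditional version of (C1), uniformly over these windows.

*The remaining windows.* Every prefix and every suffix of a block is at least half free. A remaining window thus lies inside one block, of type $s$ say, and $n-1<4(s-1)$. It contains at least $(n-1)/4$ consecutive points on which $y$ is nondegenerate modulo constants. Its Gaussian residual has rank at least $(n-1)/4-p$, which exceeds $a$ for $n\ge n_0(a)$. The conditional moment in (C1) is then finite.

For each $s$ there are finitely many such lengths and positions. Let $B_s(a)$ be the largest conditional value of $n^{a/2}\mathbb E\,\mathcal F_n(0)^{-a}$ among them, or zero if there are none. Choose

$$\pi_s\propto\frac{2^{-s}}{1+\max_{a\le s}B_s(a)}.$$

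The origin lies in a block of type $s$ with probability at most $Cs\pi_s$. Since $\sum_ss\pi_sB_s(a)<\infty$ for every $a$, Eq. (C1) follows. ∎
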